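# SHARP BOUNDS FOR THE BEST RANK-1 APPROXIMATION RATIO OF COMPLEX TENSOR SPACES WITH AT MOST FOUR SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong and Meng studied the best rank-1 approximation ratio of the real $2\times m\times n$ tensor spaces, and observed that the complex ratio is already different for $m=n=2$. We ask what replaces their formula over the complex field. For $m\le n\le 2m$ we prove that the complex ratio is at least $\sqrt{3/(2(m+n))}$, with equality if and only if $3$ divides $m+n$. More generally, for $l\times m\times n$ tensors with $(l-1)m/2\le n\le lm$ we give a sharp lower bound and classify the tensors which attain it. A different argument gives the lower bound $\sqrt{5/(6(m+n))}$ for $4\times m\times n$ tensors, which is attained, for example, when $m=n$ is a multiple of $10$. Together these results determine the inverse square of the complex ratio up to an absolute additive constant for $l=2,3,4$ and all $m,n$. They give its exact value on a set of formats of positive density in the nontrivial range $m\le n<lm$.

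**Key words:** *best rank-1 approximation ratio, complex tensor, spectral norm, block-positive matrix, exterior product*

**Mathematics Subject Classification:** *15A69; 15A60*

## 1 Introduction

The best rank-1 approximation ratio $\mathrm{App}(\mathbb V)$ of a tensor space, introduced by Qi [14], is the smallest quotient of the spectral norm and the Frobenius norm on $\mathbb V$. It controls the convergence of greedy rank-1 updates. Over the complex field it also determines the largest geometric entanglement of a pure quantum state [5].

Most of its known values belong to real spaces [1, 9, 11, 12]. Kong and Meng [9] treated the real $2\times m\times n$ spaces, using direct sums of a small block for the upper bound and the maximal orthogonal rank for the lower bound. (Their formula for odd $m$ holds when $m=n$, but not in general; see [12].) They also showed that the complex $2\times2\times2$ space has a larger ratio than the real one. The exact value for that space is $2/3$ [4, 5]. Li, Nakatsukasa, Soma and Uschmajew [12] later proved that, for $l\le m\le n$, the trivial lower bound $1/\sqrt{lm}$ is attained in the complex $l\times m\times n$ space only when $n\ge lm$. Their argument does not estimate the gap, and random tensors give only the order of magnitude [10]. Table 1.1 collects the relevant results.

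Table 1.1 Earlier results ($l\le m\le n$)

| tensor spaces | conditions | ratio |
|---|---|---|
| $\mathbb V_{\mathbb R}(3;2,m,n)$ | $m$ even | $1/\sqrt{2m}$ [9] |
| $\mathbb V_{\mathbb R}(3;2,n,n)$ | $n$ odd | $1/\sqrt{2n-1}$ [9] |
| $\mathbb V_{\mathbb C}(3;2,2,2)$ | | $2/3$ [4, 5] |
| $\mathbb V_{\mathbb C}(3;l,m,n)$ | $n\ge lm$ | $1/\sqrt{lm}$ [12] |
| $\mathbb V_{\mathbb C}(3;l,m,n)$ | $n<lm$ | $>1/\sqrt{lm}$ [12] |

The two parts of [9] suggest a question which we have not found in the literature. If the number of slices is fixed and the slices grow, what is the complex ratio, and are direct sums of small blocks still optimal? We answer it for two, three and four slices, exactly under divisibility conditions and up to a bounded error in $\mathrm{App}^{-2}$ otherwise. The optimal blocks are the tensors of exterior multiplication. The results are listed in Table 1.2. Its last column bounds the difference between the inverse squares of the lower bound and of the true ratio.

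Table 1.2 Results of this paper for $\mathbb V_{\mathbb C}(3;l,m,n)$

| $l$ | range | lower bound | the bound is exact | error |
|---|---|---|---|---|
| $2$ | $m\le n\le2m$ | $\sqrt{\frac{3}{2(m+n)}}$ | iff $3\mid m+n$ | $\le 5/12$ |
| $3$ | $m\le n\le3m$ | $\sqrt{\frac{2}{3m+n}}$ | iff $6\mid 3m-n$ | $<9$ |
| $4$ | $\frac32m\le n\le4m$ | $\sqrt{\frac{5}{12m+2n}}$ | iff $10\mid 4m-n$ | $<16$ |
| $4$ | $m\le n\le\frac32m$ | $\sqrt{\frac{5}{6(m+n)}}$ | if $10\mid 3n-2m$ and $10\mid 3m-2n$ | $<24$ |
| $l\ge2$ | $\frac{l-1}2m\le n\le lm$ | $\sqrt{\frac{l+1}{l(l-1)m+2n}}$ | iff $\binom{l+1}2\mid lm-n$ | $<l^2$ |

The orthogonal rank cannot give these bounds, even for two slices (Remark 3.7). Instead we attach a block-positive matrix to the tensor. All rows of Table 1.2 but the fourth follow from a known norm inequality for positive maps [2], a dimension count, and an analysis of equality. The fourth row, which contains the square formats, needs another idea. We show that the Gram matrices of a tensor with two slices have nearly integer eigenvalues when its pencil consists of near partial isometries. We then apply this to the two halves of a tensor with four slices.

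As in [9], tensors are underlined, and matrices and vectors are bold. The symbol $\|\cdot\|_1$ denotes the trace norm, and $\mathbb E$ denotes the average over a uniformly distributed unit vector $\mathbf x\in\mathbb C^l$. We always assume $l\ge2$.

Section 2 fixes the notation and introduces the blocks. Section 3 proves the bound for general $l$ and specializes it to two and three slices. Section 4 treats four slices, and Section 5 states what remains open.

## 2 Preliminaries

We describe $\underline A\in\mathbb V_{\mathbb C}(3;l,m,n)$ by its slices $\mathbf A_1,\dots,\mathbf A_l$, regarded as linear maps $\mathbb C^m\to\mathbb C^n$, and put $\mathbf A(\mathbf x)=\sum_a x_a\mathbf A_a$. The spectral norm of $\underline A$ is $\sigma_{\mathbb C}(\underline A)=\max_{\|\mathbf x\|=1}\|\mathbf A(\mathbf x)\|_2$.

**Definition 2.1.** A tensor $\underline A$ is *contractive* if $\sigma_{\mathbb C}(\underline A)\le1$. We write
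$$F(l,m,n)=\mathrm{App}(\mathbb V_{\mathbb C}(3;l,m,n))^{-2}=\max\{\|\underline A\|_F^2:\ \underline A\text{ is contractive}\}.$$

The function $F$ is symmetric and nondecreasing in $m,n$, and we set $F(l,0,0)=0$. The *direct sum* of two tensors with $l$ slices has the block diagonal slices $\mathbf A_a\oplus\mathbf A'_a$. It is contractive when both summands are, so
$$F(l,m+m',n+n')\ge F(l,m,n)+F(l,m',n').\tag{2.1}$$

**Example 2.2.** For $1\le k\le l$, let $\underline E_k$ be the tensor given by
$$\mathbf A(\mathbf x):\Lambda^{k-1}\mathbb C^l\to\Lambda^k\mathbb C^l,\qquad \mathbf v\mapsto\mathbf x\wedge\mathbf v .$$
Completing a unit vector $\mathbf x$ to an orthonormal basis shows that $\mathbf A(\mathbf x)$ is a partial isometry of rank $\binom{l-1}{k-1}$. Hence $\underline E_k$ is contractive, has format $l\times\binom l{k-1}\times\binom lk$, and satisfies $\|\underline E_k\|_F^2=l\binom{l-1}{k-1}$. These tensors are classical extremal examples in operator space theory [6, 13].

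For an operator $\mathbf M$ on $\mathbb C^l\otimes\mathbb C^m$ and an $l\times l$ matrix $\mathbf X$, let $\mathbf M_{\mathbf X}$ be the partial trace of $(\mathbf X\otimes\mathbf I)\mathbf M$ over the first factor. We abbreviate $\mathbf M_0=\mathbf M_{\mathbf I}$ and $\mathbf M(\mathbf x)=\mathbf M_{\mathbf x\mathbf x^*}$.

**Definition 2.3.** A Hermitian operator $\mathbf W$ on $\mathbb C^l\otimes\mathbb C^m$ is *block-positive* if $\mathbf W(\mathbf x)\ge0$ for all $\mathbf x$.

To a tensor $\underline A$ we attach the unfolding $\mathbf T=[\mathbf A_1|\cdots|\mathbf A_l]$, so that $\mathbf T(\mathbf x\otimes\mathbf v)=\mathbf A(\mathbf x)\mathbf v$, and the matrices
$$\mathbf R=\sum_a\mathbf A_a^*\mathbf A_a,\qquad \mathbf C=\sum_a\mathbf A_a\mathbf A_a^*=\mathbf T\mathbf T^*,\qquad \mathbf W=\mathbf I-\mathbf T^*\mathbf T .$$
For unit vectors $\mathbf x$ we have
$$\mathbf W(\mathbf x)=\mathbf I-\mathbf A(\mathbf x)^*\mathbf A(\mathbf x),\qquad \mathbf W_0=l\mathbf I-\mathbf R,\qquad \operatorname{tr}\mathbf W=lm-\|\underline A\|_F^2 .\tag{2.2}$$
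Thus $\underline A$ is contractive exactly when $\mathbf W$ is block-positive. We shall also use the standard formula
$$\mathbb E\,\bar x_ax_b\bar x_cx_d=\frac{\delta_{ab}\delta_{cd}+\delta_{ad}\delta_{bc}}{l(l+1)} .\tag{2.3}$$

## 3 Estimating the Ratio of a Complex $l\times m\times n$ Tensor Space

The first subsection concerns block-positive matrices only. The second applies the outcome to tensors.

### 3.1 The trace norm of a block-positive matrix

The inequality in the next lemma is known. It follows from the fact that a unital positive map on the $l\times l$ matrices has completely bounded norm at most $l$ [2, Theorem 3.7]. For $l=2$ it also follows from Johnston's separability criterion [8]; see [15]. We give a direct proof because we need the case of equality.

**Lemma 3.1.** *If $\mathbf W$ is block-positive on $\mathbb C^l\otimes\mathbb C^m$, then $\|\mathbf W\|_1\le l\operatorname{tr}\mathbf W$. If equality holds, then $|\mathbf W|=\mathbf I\otimes\mathbf W_0$.*

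*Proof.* Let $\mathbf U_1,\dots,\mathbf U_{l^2}$ be unitary $l\times l$ matrices with $\operatorname{tr}\mathbf U_g^*\mathbf U_h=l\delta_{gh}$, for instance the products of powers of the clock and shift matrices. Write their spectral decompositions as $\mathbf U_g=\sum_{k=1}^l\lambda_{gk}\mathbf x_{gk}\mathbf x_{gk}^*$. Choose a Hermitian unitary $\mathbf V$ with $\mathbf V\mathbf W=|\mathbf W|$, and expand $\mathbf V=\sum_g\mathbf U_g\otimes\mathbf M_g$. The partial trace of $\mathbf V^*\mathbf V=\mathbf I$ gives $\sum_g\mathbf M_g^*\mathbf M_g=\mathbf I$. Moreover,
$$\sum_k\mathbf W(\mathbf x_{gk})=\mathbf W_0,\qquad \sum_{g,k}\lambda_{gk}\operatorname{tr}\mathbf W(\mathbf x_{gk})\mathbf M_g=\operatorname{tr}\mathbf W\mathbf V=\|\mathbf W\|_1 .$$
Therefore
$$0\le\sum_{g,k}\operatorname{tr}\big[(\mathbf I-l\lambda_{gk}\mathbf M_g)\mathbf W(\mathbf x_{gk})(\mathbf I-l\lambda_{gk}\mathbf M_g)^*\big]=2l^2\operatorname{tr}\mathbf W-2l\|\mathbf W\|_1 .$$

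If equality holds, every summand vanishes, so $l\mathbf M_g\mathbf W(\mathbf x_{gk})=\bar\lambda_{gk}\mathbf W(\mathbf x_{gk})$. Summation over $k$ gives $l\mathbf M_g\mathbf W_0=\mathbf W_{\mathbf U_g^*}$. Hence
$$\mathbf V(\mathbf I\otimes\mathbf W_0)=\frac1l\sum_g\mathbf U_g\otimes\mathbf W_{\mathbf U_g^*}=\mathbf W,$$
and multiplication by $\mathbf V$ finishes the proof. □

### 3.2 The bound and the extremal tensors

**Theorem 3.2.** *For all $l\ge2$ and $m,n\ge1$,*
$$F(l,m,n)\le\frac{l(l-1)m+2n}{l+1}.\tag{3.1}$$
*Equality holds if and only if $\frac{l-1}2m\le n\le lm$ and $\binom{l+1}2$ divides $lm-n$. Up to unitary transformations of $\mathbb C^m$ and $\mathbb C^n$, the only contractive tensor attaining the bound is the direct sum of $p$ copies of $\underline E_1$ and $q$ copies of $\underline E_2$, where*
$$q=\frac{2(lm-n)}{l(l+1)},\qquad p=m-lq .\tag{3.2}$$

*Proof.* Let $\underline A$ be contractive, and let $\mathbf W_+$ be the positive part of $\mathbf W$. Since $\mathbf W$ is the identity on $\ker\mathbf T$, Lemma 3.1 gives
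$$lm-n\le\dim\ker\mathbf T\le\operatorname{tr}\mathbf W_+=\frac{\|\mathbf W\|_1+\operatorname{tr}\mathbf W}2\le\frac{l+1}2\big(lm-\|\underline A\|_F^2\big).\tag{3.3}$$
This is (3.1).

The tensors $\underline E_1$ and $\underline E_2$ have $(m,n)=(1,l)$ and $(l,\binom l2)$, and squared norms $l$ and $l(l-1)$. Both attain (3.1), and so do their direct sums, because the bound is linear in $(m,n)$. The equation $(m,n)=p(1,l)+q(l,\binom l2)$ has the solution (3.2). This solution consists of nonnegative integers exactly under the stated conditions.

It remains to show that every contractive tensor attaining (3.1) is such a direct sum. For such a tensor, equality holds throughout (3.3). Thus $\mathbf T$ is surjective, every positive eigenvalue of $\mathbf W$ equals $1$, and $|\mathbf W|=\mathbf I\otimes\mathbf W_0$.

Let $B_\omega$ be the eigenspace of $\mathbf W_0$ for an eigenvalue $\omega$. As $\mathbf W$ commutes with $|\mathbf W|$, it preserves $\mathbb C^l\otimes B_\omega$. Its eigenvalues there lie in $\{\omega,-\omega\}$ and have the sum $\omega\dim B_\omega$. If $\omega>0$, it follows that $\omega$ is an eigenvalue of $\mathbf W$, so $\omega=1$. Hence $\mathbb C^m=B_0\oplus B_1$, with $\mathbf W=0$ on $\mathbb C^l\otimes B_0$ and $\mathbf W^2=\mathbf I$ on $\mathbb C^l\otimes B_1$. By (2.3),
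$$\mathbb E\operatorname{tr}\mathbf W(\mathbf x)^2=\frac{\operatorname{tr}\mathbf W_0^2+\operatorname{tr}\mathbf W^2}{l(l+1)}=\frac{\dim B_1}{l}=\mathbb E\operatorname{tr}\mathbf W(\mathbf x).$$
Since $0\le\mathbf W(\mathbf x)\le\mathbf I$, the matrix $\mathbf W(\mathbf x)$ is a projection for every unit vector $\mathbf x$.

The projections belonging to an orthonormal basis of $\mathbb C^l$ add up to the identity of $B_1$, so they are mutually orthogonal. Consequently $\mathbf W_{\mathbf X^2}=(\mathbf W_{\mathbf X})^2$ for Hermitian $\mathbf X$. In other words, $\mathbf X\mapsto\mathbf W_{\mathbf X}|_{B_1}$ is a unital Jordan $*$-homomorphism. A Jordan homomorphism of a full matrix algebra is the direct sum of a homomorphism and an antihomomorphism [7]. So in a suitable orthonormal basis of $B_1$,
$$\mathbf W_{\mathbf X}|_{B_1}=(\mathbf X\otimes\mathbf I_q)\oplus(\mathbf X^T\otimes\mathbf I_{q'})$$
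for some integers $q,q'\ge0$. The map $\mathbf X\mapsto\mathbf X$ corresponds to the flip $\mathbf J:\mathbf x\otimes\mathbf v\mapsto\mathbf v\otimes\mathbf x$. The transpose corresponds to an operator of rank one on $\mathbb C^l\otimes\mathbb C^l$, so $\mathbf W^2=\mathbf I$ forces $q'=0$.

Thus $\mathbf T^*\mathbf T$ is the direct sum of the identity on $\mathbb C^l\otimes B_0$ and $q$ copies of $\mathbf I-\mathbf J$. This is also the Gram matrix of the unfolding of the direct sum of $\dim B_0$ copies of $\underline E_1$ and $q$ copies of $\underline E_2$. Two surjective maps with the same Gram matrix differ by a unitary factor on the left, which completes the proof. □

**Corollary 3.3.** *If $\frac{l-1}2m\le n\le lm$, then the two sides of (3.1) differ by less than $l^2$.*

*Proof.* The numbers (3.2) are nonnegative. Take $\lfloor p\rfloor$ copies of $\underline E_1$ and $\lfloor q\rfloor$ copies of $\underline E_2$, and pad with zeros. The loss is less than $l+l(l-1)$. □

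For two slices we obtain the complex counterpart of the formula of Kong and Meng.

**Theorem 3.4.** *Let $m\le n\le2m$. If $3\mid m+n$, then*
$$\mathrm{App}(\mathbb V_{\mathbb C}(3;2,m,n))=\sqrt{\frac3{2(m+n)}} .$$
*Otherwise,*
$$0<\frac{2(m+n)}3-F(2,m,n)\le\begin{cases}5/12,& m+n\equiv1\pmod 3,\\ 1/3,& m+n\equiv2\pmod 3.\end{cases}$$
*In all cases, $\lfloor F(2,m,n)\rfloor=\lfloor2(m+n)/3\rfloor$.*

*Proof.* Since $2m-n\equiv-(m+n)\pmod3$, Theorem 3.2 gives the exact value and the strict inequality.

If $m+n\equiv2$, then $2m-n\ge1$. So $(m-1,n-1)$ is either $(0,0)$ or a format covered by the exact formula. By (2.1) and $F(2,1,1)=1$, we get $F(2,m,n)\ge\frac23(m+n-2)+1$.

If $m+n\equiv1$, then $2m-n\ge2$, and we use $(m-2,n-2)$ in the same way. The value $F(2,2,2)=9/4$ from [4] gives $F(2,m,n)\ge\frac23(m+n-4)+\frac94$. The last assertion follows from these bounds. □

**Example 3.5.** The complex $2\times3\times3$ space has ratio $1/2$, while the real one has ratio $1/\sqrt5$. Up to scaling and unitary transformations, the only complex extremal tensor is
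$$\left[\begin{array}{ccc|ccc}1&0&0&0&0&0\\0&0&0&1&0&0\\0&0&1&0&-1&0\end{array}\right].$$

For three slices, the range of Corollary 3.3 again contains every nontrivial format.

**Corollary 3.6.** *Let $m\le n\le3m$. Then*
$$\frac{3m+n}2-9<F(3,m,n)\le\frac{3m+n}2,$$
*with equality on the right if and only if $6\mid3m-n$.*

**Remark 3.7.** The maximal rank of a complex $2\times n\times n$ tensor is $\lfloor3n/2\rfloor$; see [3]. The maximal orthogonal rank is at least as large. Hence the method of [9] cannot bound $F(2,n,n)$ by less than $\lfloor3n/2\rfloor$, whereas $F(2,n,n)=4n/3+O(1)$.

## 4 Estimating the Ratio of a Complex $4\times m\times n$ Tensor Space

For four slices, Corollary 3.3 leaves out the range $m\le n<3m/2$. The candidates there are the direct sums of $\underline E_2$ and $\underline E_3$, of formats $4\times4\times6$ and $4\times6\times4$.

For a contractive tensor with $l$ slices, put $\mathbf Q(\mathbf x)=\mathbf A(\mathbf x)^*\mathbf A(\mathbf x)$. By (2.3),
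$$0\le l(l+1)\,\mathbb E\big(\mathbf Q(\mathbf x)-\mathbf Q(\mathbf x)^2\big)=(l+1)\mathbf R-\mathbf R^2-\sum_a\mathbf A_a^*\mathbf C\mathbf A_a .\tag{4.1}$$
The number $Y(\underline A)=\mathbb E\operatorname{tr}(\mathbf Q(\mathbf x)-\mathbf Q(\mathbf x)^2)$ measures how far the matrices $\mathbf A(\mathbf x)$ are from partial isometries. It satisfies
$$l(l+1)Y(\underline A)=(l+1)\|\underline A\|_F^2-\operatorname{tr}\mathbf R^2-\operatorname{tr}\mathbf C^2 .\tag{4.2}$$
Using only $Y\ge0$ and the Cauchy–Schwarz inequality would give $F(4,n,n)\le5n/2$. Equality there would require $\mathbf R=\mathbf C=\frac52\mathbf I$. We reach the correct constant $12/5$ by showing that nonintegral eigenvalues make $Y$ large.

### 4.1 The eigenvalues attached to two slices

In this subsection $\underline A$ is contractive and $l=2$. Let $\mathbf v_j$ and $\mathbf u_i$ be orthonormal eigenbases of $\mathbf R$ and $\mathbf C$, with eigenvalues $r_j,c_i\in[0,2]$. The weights
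$$\pi_{ij}=|\mathbf u_i^*\mathbf A_1\mathbf v_j|^2+|\mathbf u_i^*\mathbf A_2\mathbf v_j|^2$$
satisfy $\sum_i\pi_{ij}=r_j$ and $\sum_j\pi_{ij}=c_i$. For a function $f$ on $(0,2]^2$ we write
$$\langle f(r,c)\rangle=\sum_{\pi_{ij}>0}\pi_{ij}f(r_j,c_i).$$
Let $\chi$ be the indicator function of $(1,2]$, and let $h(c)=\chi(c)(1-1/c)$.

**Lemma 4.1.** *Let $s,d,\alpha,\beta$ be real functions of $r\in(0,2]$, with $\alpha,\beta\ge0$. Put*
$$G(r,c)=(2-r)\left(\frac{3s^2+d^2}{4r}+\frac{(2-s-d)\chi(c)}c\right)-2s\,h(c)+\alpha\,(3-r-c)+\beta\left(\frac2r-\frac1c\right),$$
*where $s,d,\alpha,\beta$ are evaluated at the first argument. Then $\langle G(r,c)\rangle\ge0$ and $\langle G(c,r)\rangle\ge0$.*

*Proof.* Replacing the slices by their adjoints preserves contractivity and interchanges the roles of $r$ and $c$. So it suffices to prove the first inequality.

Evaluating (4.1) at $\mathbf v_j$ gives $\sum_i\pi_{ij}(3-r_j-c_i)\ge0$. Hence the term with $\alpha$ contributes a nonnegative amount.

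For $c_i>0$, the vectors $\mathbf z_i=\mathbf T^*\mathbf u_i/\sqrt{c_i}$ are orthonormal eigenvectors of $\mathbf W$ with eigenvalues $1-c_i$. The projection of $\mathbf z_i$ onto the plane $\mathbb C^2\otimes\mathbf v_j$ has squared length $\pi_{ij}/c_i$. By Bessel's inequality, $\sum_i\pi_{ij}/c_i\le2$. Hence the term with $\beta$ also contributes a nonnegative amount.

For the remaining terms set $s(0)=d(0)=0$, $\mathbf S=s(\mathbf R)$ and $\mathbf P=\sum_{c_i>1}\mathbf z_i\mathbf z_i^*$. For $\mu=1,2,3$, let $\mathbf M_\mu$ stand for $\mathbf M_{\mathbf X}$ with $\mathbf X$ the $\mu$th Pauli matrix. Expansion in the Pauli basis gives
$$\sum_{\mu=0}^3\mathbf M_\mu\mathbf N_\mu=2(\mathbf M\mathbf N)_0 .\tag{4.3}$$
Block-positivity implies $\mathbf W_0\pm\mathbf W_\mu\ge0$. Also, $\mathbf S$ commutes with $\mathbf W_0=2\mathbf I-\mathbf R$, and $\mathbf P$ commutes with $\mathbf W$. Using (4.3) and $\mathbf P^2=\mathbf P$, we obtain
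$$\begin{aligned}0&\le\frac18\sum_{\mu=1}^3\sum_\pm\operatorname{tr}(\mathbf W_0\pm\mathbf W_\mu)(\mathbf S\pm2\mathbf P_\mu)^2\\&=\operatorname{tr}\mathbf W_0\Big(\frac34\mathbf S^2+\sum_{\mu=1}^3\mathbf P_\mu^2\Big)+\frac12\sum_{\mu=1}^3\operatorname{tr}\mathbf S(\mathbf P_\mu\mathbf W_\mu+\mathbf W_\mu\mathbf P_\mu)\\&=\operatorname{tr}\mathbf W_0\Big(\frac34\mathbf S^2+2\mathbf P_0-\mathbf P_0^2-\mathbf S\mathbf P_0\Big)+2\operatorname{tr}\mathbf S(\mathbf P\mathbf W)_0 .\end{aligned}\tag{4.4}$$
We compute these traces in the basis $\mathbf v_j$. With $\nu_j=\mathbf v_j^*\mathbf P_0\mathbf v_j$, we have
$$\nu_j=\sum_{c_i>1}\frac{\pi_{ij}}{c_i},\qquad \mathbf v_j^*(\mathbf P\mathbf W)_0\mathbf v_j=-\sum_{c_i>1}\pi_{ij}h(c_i),\qquad \mathbf v_j^*\mathbf P_0^2\mathbf v_j\ge\nu_j^2\ge d(r_j)\nu_j-\frac{d(r_j)^2}4 .$$
Since $2-r_j\ge0$, substitution in (4.4) shows that the terms of $G$ without $\alpha$ and $\beta$ contribute a nonnegative amount as well. □

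We now fix the four functions:
$$\begin{aligned}&s=d=r,\quad\alpha=\beta=0&&\text{for }0<r\le1,\\&s=1+\tfrac74t,\quad d=1,\quad\alpha=\tfrac{1-t}{1+t},\quad\beta=\tfrac t{16}&&\text{for }r=1+t,\ 0<t\le1 .\end{aligned}\tag{4.5}$$

**Lemma 4.2.** *With the choice (4.5), for all $r,c\in(0,2]$,*
$$H(r,c):=9-2(r+c)-6h(r)-6h(c)-G(r,c)-G(c,r)\ge0 .$$

*Proof.* By symmetry there are three cases.

(I) Let $r,c\le1$. Then $G(r,c)=r(2-r)\le1$, and likewise $G(c,r)\le1$. Hence $H\ge3$.

(II) Let $r=1-u\le1$ and $c=1+t>1$. Here
$$G(r,c)=-r^2+\frac{2(1+u^2)}c,\qquad G(c,r)=\frac{1-t}{1+t}\Big(2+\frac{27}{16}t+\frac{147}{64}t^2+u\Big)-\frac{tu}{16r},$$
and therefore
$$H=\frac{1-t}{1+t}\Big(2+\frac5{16}t-\frac{147}{64}t^2-u-u^2\Big)+\frac{tu}{16r}.$$
The expression in parentheses is at least $2-2t^2-2u=2(1-t^2)r-2t^2u$. Using $u=u^2+ru$, we get
$$(1+t)rH\ge2(1-t)^2(1+t)r^2+\frac{t(1+t)}{16}u^2+t\Big(\frac1{16}-2t(1-t)\Big)ru .$$
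By the inequality of the arithmetic and geometric means, the first two terms add up to at least
$$(1-t)(1+t)\sqrt{t/2}\;ru\ge\sqrt2\,t(1-t)ru .$$
Hence $(1+t)rH\ge tru\big(\frac1{16}+(1-t)(\sqrt2-2t)\big)$. This is nonnegative, because
$$(1-t)(\sqrt2-2t)\ge-\frac{(2-\sqrt2)^2}8>-\frac1{16}.$$

(III) Let $r=1+t>1$ and $c=1+t'>1$. Substitution gives
$$H=-3+\frac32(t+t')+\frac{N(t,t')}{1+t}+\frac{N(t',t)}{1+t'},$$
where
$$N(t,t')=2+\frac t4-\frac{43}{64}t^2+\frac{147}{64}t^3-\frac{11}{16}t'-tt'-\frac74t'^2 .$$
In terms of $\xi=t+t'$ and $\eta=tt'$, this reads
$$64\,rcH=64+4\xi-103\xi^2+35\xi^3+(110-116\xi+147\xi^2)\eta-294\eta^2 .$$
The right-hand side is concave in $\eta$, and $\max\{0,\xi-1\}\le\eta\le\xi^2/4$. So it suffices to check the endpoints.

- For $\eta=0$ and $0\le\xi\le1$, it equals $(1-\xi)(64+68\xi-35\xi^2)\ge0$.
- For $\eta=\tau$ and $\xi=1+\tau$ with $\tau\ge0$, it equals $\tau(44-114\tau+182\tau^2)$. The quadratic factor has negative discriminant.
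- For $\eta=\tau^2$ and $\xi=2\tau$ with $\tau\ge0$, it equals $64+8\tau-302\tau^2+48\tau^3+294\tau^4$. This is nonnegative, since $64+294\tau^4\ge274\tau^2$ and $8\tau+48\tau^3\ge39\tau^2$. □

Let $\varphi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part of $x$. The two lemmas give the required bound on nonintegral eigenvalues, with a constant independent of $m$ and $n$.

**Theorem 4.3.** *Every contractive $\underline A\in\mathbb V_{\mathbb C}(3;2,m,n)$ satisfies*
$$\operatorname{tr}\varphi(\mathbf R)+\operatorname{tr}\varphi(\mathbf C)\le10\,Y(\underline A).$$

*Proof.* We have $\varphi(0)=0$, and $\varphi(r)/r=1-r+2h(r)$ for $0<r\le2$. So the left-hand side equals $\langle2-r-c+2h(r)+2h(c)\rangle$. By (4.2), $6Y(\underline A)=\langle3-r-c\rangle$. Hence
$$3\big(10Y(\underline A)-\operatorname{tr}\varphi(\mathbf R)-\operatorname{tr}\varphi(\mathbf C)\big)=\langle9-2(r+c)-6h(r)-6h(c)\rangle .$$
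By Lemmas 4.2 and 4.1, this is at least $\langle G(r,c)\rangle+\langle G(c,r)\rangle\ge0$. □

### 4.2 From two slices to four

Put $g(x)=(x-2)(3-x)$, a quadratic polynomial which is nonpositive on the integers.

**Lemma 4.4.** *For Hermitian matrices $\mathbf M',\mathbf M''$ of the same size,*
$$\operatorname{tr}g(\mathbf M'+\mathbf M'')\le\operatorname{tr}\varphi(\mathbf M')+\operatorname{tr}\varphi(\mathbf M'').$$

*Proof.* Round two real numbers $x',x''$ independently to neighbouring integers $X',X''$, with probabilities that preserve the means. The variances are $\varphi(x')$ and $\varphi(x'')$. The mean of $g(X'+X'')$ is nonpositive and equals $g(x'+x'')-\varphi(x')-\varphi(x'')$. This proves the scalar case.

In general, let $\mathbf w'_i$ and $\mathbf w''_j$ be orthonormal eigenbases of $\mathbf M'$ and $\mathbf M''$, with eigenvalues $x'_i$ and $x''_j$. Since $g$ is quadratic,
$$\operatorname{tr}g(\mathbf M'+\mathbf M'')=\sum_{i,j}|\langle\mathbf w'_i,\mathbf w''_j\rangle|^2\,g(x'_i+x''_j).$$
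The weights form a doubly stochastic matrix, so the scalar case gives the claim. □

**Theorem 4.5.** *For all $m,n\ge1$,*
$$F(4,m,n)\le\frac{6(m+n)}5 .\tag{4.6}$$
*If $m\le n\le3m/2$, the two sides differ by less than $24$. If in addition $10$ divides both $3n-2m$ and $3m-2n$, they are equal. In particular,*
$$\mathrm{App}(\mathbb V_{\mathbb C}(3;4,n,n))=\sqrt{\frac5{12n}}\qquad\text{whenever }10\mid n .$$

*Proof.* Let $\underline A$ be contractive, and let $\mathbf x_1,\dots,\mathbf x_4$ be an orthonormal basis of $\mathbb C^4$. Let $\underline A'$ have the slices $\mathbf A(\mathbf x_1),\mathbf A(\mathbf x_2)$, and let $\underline A''$ have the slices $\mathbf A(\mathbf x_3),\mathbf A(\mathbf x_4)$. Both tensors are contractive, and $\mathbf R=\mathbf R'+\mathbf R''$, $\mathbf C=\mathbf C'+\mathbf C''$. Lemma 4.4 and Theorem 4.3 yield
$$\operatorname{tr}g(\mathbf R)+\operatorname{tr}g(\mathbf C)\le10\,Y(\underline A')+10\,Y(\underline A'').$$
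The left-hand side does not depend on the basis. For a Haar distributed basis, each of $Y(\underline A')$ and $Y(\underline A'')$ has mean $Y(\underline A)$. Averaging and using (4.2), we get
$$10\|\underline A\|_F^2-6(m+n)-\operatorname{tr}\mathbf R^2-\operatorname{tr}\mathbf C^2\le20\,Y(\underline A)=5\|\underline A\|_F^2-\operatorname{tr}\mathbf R^2-\operatorname{tr}\mathbf C^2 .$$
This is (4.6).

For $m\le n\le3m/2$ we have $(m,n)=p(4,6)+q(6,4)$, where $p=(3n-2m)/10$ and $q=(3m-2n)/10$ are nonnegative. Both $\underline E_2$ and $\underline E_3$ have squared norm $12$. By (2.1) and monotonicity, $F(4,m,n)\ge12\lfloor p\rfloor+12\lfloor q\rfloor$. Since $12(p+q)=6(m+n)/5$, the remaining assertions follow. □

The difference between the two fields which Kong and Meng observed in the format $2\times2\times2$ therefore persists as the slices grow.

**Corollary 4.6.**
$$\lim_{n\to\infty}\frac{\mathrm{App}(\mathbb V_{\mathbb C}(3;l,n,n))}{\mathrm{App}(\mathbb V_{\mathbb R}(3;l,n,n))}=\begin{cases}\sqrt{3/2},& l=2,3,\\ \sqrt{5/3},& l=4 .\end{cases}$$

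*Proof.* The real ratio is at least $1/\sqrt{ln}$ [14]. For $l\le4$, take $l$ slices of the multiplication tensor of the quaternions, as in [11, 12]. Direct sums of this block show that the real ratio is at most $1/\sqrt{4l\lfloor n/4\rfloor}$ for $n\ge4$. On the other hand, Theorem 3.4, Corollary 3.6 and Theorem 4.5 show that $F(l,n,n)/n$ tends to $4/3$, $2$ and $12/5$ for $l=2,3,4$. □

## 5 Conclusions

For complex tensors with two, three or four slices, direct sums of exterior multiplication tensors give the inverse square of the best rank-1 approximation ratio up to an absolute constant. Under the divisibility conditions of Table 1.2 they give it exactly. For any number $l$ of slices the same holds in the range $(l-1)m/2\le n\le lm$, with error less than $l^2$.

Two questions are not settled here. The first is the exact value for two slices when $3\nmid m+n$. We expect the constructions in the proof of Theorem 3.4 to be optimal, but we have not proved this. The second is whether direct sums of $\underline E_k$ and $\underline E_{k+1}$ are optimal for all $l$ and $k$. The first case not covered is $l=5$, $k=2$.
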